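# A short convergence proof for a nonmonotone SQP method without penalty function or filter

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem for the nonmonotone SQP method of Shen, Zhang, Wang and Shao (Comput. Optim. Appl., 2014), with the bound on the constraint violation updated as in their analysis. Suppose that the problem functions are continuously differentiable, the iterates form a bounded infinite sequence, and the Hessian approximations are uniformly bounded and uniformly positive definite. Then some accumulation point is a KKT point, a feasible point violating the relaxed constant positive linear dependence condition (RCPLD), or an infeasible stationary point of the constraint violation. The proof consists of a projection lemma, a backtracking estimate and one argument by contradiction. For twice continuously differentiable functions, we also prove superlinear convergence to a KKT accumulation point under the strict MFCQ, the second-order sufficient condition and a Dennis–Moré condition. The sign in the last condition must be reversed from the one printed in the original paper.

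**Keywords** Sequential quadratic programming · Nonmonotone line search · Global convergence · RCPLD · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55

## 1 Introduction

We study the nonlinear program

$$
(\mathrm{NLP})\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I),
$$

with finite index sets $\mathcal E,\mathcal I$ and functions $f,c_i$ of class $C^1$ on $\mathbb R^n$.

Shen, Zhang, Wang and Shao [15] designed a sequential quadratic programming (SQP) method for (NLP) that has no penalty function, filter or restoration phase. It combines the always feasible subproblem of Burke and Han [4], a nonmonotone line search in the style of [9], and a nonincreasing bound on the constraint violation, comparable to the funnel of Gould and Toint [8]. Their main result [15, Theorem 4.2] is global convergence under RCPLD. This constraint qualification, due to Andreani et al. [1], relaxes one of Qi and Wei [13] and is weaker than the Mangasarian–Fromovitz condition (MFCQ).

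The proof in [15] passes through eight lemmas and a preliminary theorem. It then distinguishes whether a switching condition fails finitely or infinitely often. One case analyzes limits of the subproblem multipliers, including those of the trust region, and the other appeals to the nonmonotone analysis of [9].

We know of no other proof of this theorem. The closest argument to ours is that of Fletcher, Leyffer and Toint [7] for filter methods, adapted to a funnel by Kiessling, Leyffer and Vanaret [10]. From [7] we take the principle that iterations near a feasible non-KKT point must reduce the objective, together with the terms $f$-type and $h$-type. Both papers use MFCQ and a restoration phase. Oztoprak and Byrd [12] measure optimality by the optimal value of a relaxed subproblem, as we do, but use a penalty function and a bound on the multipliers.

Our proof has the following features.

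1. RCPLD is used once, to show that projecting a fixed descent direction onto the linearized constraints hardly moves it. The trust region is inactive at the projected point, so the subproblem multipliers never enter the global analysis. The combination of a projection with Carathéodory's reduction comes from the theory of error bounds [1, 11]; see [2] for the related continuity of cones.
2. If the theorem fails, the violation bound stays away from zero. Every iteration then makes a fixed amount of progress. This removes the case distinction, the separate proof of asymptotic feasibility, and the appeal to [9].
3. The same projection lemma covers correction steps that tend to zero. This alternative arises in the proof in [15] but is not treated separately there.
4. The global result needs only first derivatives, whereas [15] assumes second derivatives.

No result of [15] is used. The outside tools are Farkas' lemma, the optimality conditions of convex quadratic programs, and the subdifferential of a finite maximum.

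Section 2 collects definitions and Sect. 3 states the method. The main theorem is proved in Sect. 4. Section 5, which the main theorem does not need, proves the local result [15, Theorem 5.3] after correcting a sign in its hypotheses. Section 6 gives three examples that explain the form of our statements, and Sect. 7 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean. Put $\ell_i(x,d)=c_i(x)+\nabla c_i(x)^Td$ and

$$
\ell(x,d)=\max\{0,\ |\ell_i(x,d)|\ (i\in\mathcal E),\ \ell_i(x,d)\ (i\in\mathcal I)\}.
$$

This function is convex in $d$. The constraint violation and its best linearized value within radius $\sigma$ are

$$
h(x)=\ell(x,0),\qquad \Phi(x,\sigma)=\min_{\|d\|_\infty\le\sigma}\ell(x,d).
$$

## 2 Preliminaries

Let $L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$ and $\mathcal A(x)=\{i\in\mathcal I:c_i(x)=0\}$. A feasible $x$ is a *KKT point* if $\nabla_xL(x,\lambda)=0$ for some $\lambda$ that is nonnegative on $\mathcal A(x)$ and zero on $\mathcal I\setminus\mathcal A(x)$. By Farkas' lemma, if a feasible $x$ is not a KKT point, there is a vector $v$ with

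$$
\nabla f(x)^Tv<0,\qquad \nabla c_i(x)^Tv=0\ \ (i\in\mathcal E),\qquad \nabla c_i(x)^Tv\le0\ \ (i\in\mathcal A(x)). \tag{2.1}
$$

A point $x$ is *stationary for $h$* if the Clarke subdifferential $\partial h(x)$ contains $0$. Since $h$ is a maximum of finitely many $C^1$ functions, $\partial h(x)$ is the convex hull of the gradients of those attaining the maximum [5, Proposition 2.3.12]. This is also the subdifferential of $\ell(x,\cdot)$ at $0$. Hence $x$ is stationary exactly when $d=0$ is a local minimizer of $\ell(x,\cdot)$.

**Definition 2.1** ([1]) Let $\bar x$ be feasible, and let $\mathcal E_0\subset\mathcal E$ index a basis of the span of $\{\nabla c_i(\bar x)\}_{i\in\mathcal E}$. *RCPLD* holds at $\bar x$ if the following are true for all $y$ near $\bar x$.

(i) The rank of $\{\nabla c_i(y)\}_{i\in\mathcal E}$ is $|\mathcal E_0|$.

(ii) If $J\subset\mathcal A(\bar x)$ and $\sum_{i\in\mathcal E_0\cup J}\mu_i\nabla c_i(\bar x)=0$ for some $\mu\ne0$ that is nonnegative on $J$, then $\{\nabla c_i(y)\}_{i\in\mathcal E_0\cup J}$ is linearly dependent.

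## 3 Algorithm

We restate the method of [15]. Its parameters are $\eta,\theta,\xi\in(0,\frac12)$, $\zeta,\tau>0$, $\nu\in(2,3]$, $t\in(0,1)$ and $0<\underline\sigma<\bar\sigma<\bar\beta$. Our $\theta,\tilde d_k,\tilde B_k$ are written $\sigma,\tilde d_{k+1},\tilde B_{k+1}$ there.

### 3.1 The QP subproblems

Both quadratic subproblems have the form

$$
\mathrm Q(y,W,b,\rho)\qquad
\begin{cases}
\min_d\ \ \nabla f(y)^Td+\frac12d^TWd\\
\text{s.t.}\ \ \ell_i(y,d)=b_i\ \ (i\in\mathcal E),\quad \ell_i(y,d)\le b_i\ \ (i\in\mathcal I),\quad \|d\|_\infty\le\rho,
\end{cases}
$$

with $W$ symmetric positive definite and $\rho\in(0,\infty]$.

At the iterate $x_k$, choose $\sigma_k\in[\underline\sigma,\bar\sigma]$ and $\beta_k\in(\sigma_k,\bar\beta]$. Write $h_k=h(x_k)$ and $\Phi_k=\Phi(x_k,\sigma_k)$, and let $\underline d_k$ attain the minimum defining $\Phi_k$. Set $r_{k,i}=\ell_i(x_k,\underline d_k)$ for $i\in\mathcal E$ and $r_{k,i}=\Phi_k$ for $i\in\mathcal I$.

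The *search direction* $d_k$ solves $\mathrm Q(x_k,B_k,r_k,\beta_k)$, for which $\underline d_k$ is feasible. By construction,

$$
\ell(x_k,d_k)\le\Phi_k\le h_k,\qquad \|r_k\|_\infty\le\Phi_k. \tag{3.1}
$$

The *correction* $\tilde d_k$ solves $\mathrm Q(x_k+d_k,\tilde B_k,0,\infty)$, when that problem is feasible.

### 3.2 The acceptance conditions

A *plain trial* is a point $x_k+\alpha d_k$, with step size $\alpha$. The *corrected trial* is $\tilde x_k=x_k+d_k+\tilde d_k$, with step size $\alpha=1$. Put $\Delta_k=-\nabla f(x_k)^Td_k$. The switching conditions are

$$
\Delta_k\ge\xi\,d_k^TB_kd_k, \tag{3.2}
$$

$$
h_k\le\zeta\|d_k\|\,\|\tilde d_k\|. \tag{3.3}
$$

Since $\xi<\frac12$, condition (3.2) holds whenever the subproblem defining $d_k$ has a nonpositive optimal value.

A plain trial is of *$f$-type* if (3.2) holds. The corrected trial is of $f$-type if both (3.2) and (3.3) hold. All other trials are of *$h$-type*.

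The *level* of a trial is $R=R_{k-1}$ for $f$-type and $R=h_k$ for $h$-type. A trial $x$ is *acceptable* if

$$
h(x)\le R-\alpha\eta(R-\Phi_k) \tag{3.4}
$$

and, in case it is of $f$-type,

$$
f(x)\le\hat f_k-\alpha\theta\min\{\Delta_k,\tau\|d_k\|^\nu\},\qquad\text{where }\ \hat f_k=\max_{0\le j\le\min\{k,2\}}f(x_{k-j}). \tag{3.5}
$$

### 3.3 The overall algorithm

**Algorithm A** Given $x_0$, set $R_{-1}=h_0+1$. For $k=0,1,\dots$:

1. Compute $\Phi_k$ and $d_k$. Stop if $x_k$ is a KKT point or if $\Phi_k=h_k>0$.
2. Test in turn $x_k+d_k$, then $\tilde x_k$ if it exists, then $x_k+td_k,\ x_k+t^2d_k,\dots$
3. Let $x_{k+1}$ be the first acceptable trial, $\alpha_k$ its step size and $R_k$ its level.

We call $k$ an *$f$-iteration* or an *$h$-iteration* according to the type of the accepted trial. In the second stopping case, $x_k$ is an infeasible stationary point of $h$.

**Remark 3.1** Thus $R_k=h_k$ whenever the accepted trial fails its switching test. This is the rule used in the proofs of [15, Lemma 4.8, Theorems 4.2 and 5.2]. The pseudocode there computes $R_k$ before the line search, when (3.3) cannot yet be evaluated. Example 6.1 shows that the theorem would be false if the level were frozen at that point.

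## 4 Global convergence

We make two assumptions, both contained in those of [15].

- **(A1)** The iterates $x_k$ are bounded.
- **(A2)** There are $0<\delta\le M$ such that all eigenvalues of the symmetric matrices $B_k$ and $\tilde B_k$ lie in $[\delta,M]$.

The first lemma applies to both subproblems.

**Lemma 4.1** *Let $\bar x$ be a feasible point that satisfies RCPLD and is not a KKT point. Let $y_k\to\bar x$, $b_k\to0$, $\rho_k\ge\underline\sigma$ and $\|W_k\|\le M$. Suppose that $\mathrm Q(y_k,W_k,b_k,\rho_k)$ is feasible, with solution $s_k$ and optimal value $q_k$. Then $\limsup q_k<0$, and consequently $\liminf\|s_k\|>0$.*

*Proof* Write $\mathcal A=\mathcal A(\bar x)$. Take $v$ satisfying (2.1) at $\bar x$, and scale it down until

$$
\nabla f(\bar x)^Tv+\tfrac M2\|v\|^2<0,\qquad \|v\|_\infty<\underline\sigma,\qquad \ell_i(\bar x,v)<0\ \ (i\in\mathcal I\setminus\mathcal A). \tag{4.1}
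$$

Let $v_k$ be the projection of $v$ onto the nonempty polyhedron defined by the constraints of the $k$th subproblem with indices in $\mathcal E\cup\mathcal A$. It suffices to prove $v_k\to v$. Indeed, (4.1) then makes $v_k$ feasible for the whole subproblem for large $k$, with objective value below a fixed negative number.

Suppose instead that $\|v-v_k\|\ge\epsilon>0$ along a subsequence. For large $k$, Definition 2.1(i) shows that $\{\nabla c_i(y_k)\}_{i\in\mathcal E_0}$ is a basis of the span of the equality gradients at $y_k$. The optimality conditions of the projection therefore give

$$
v-v_k=\sum_{i\in\mathcal E_0\cup J}\mu_{k,i}\nabla c_i(y_k),\qquad \mu_{k,i}\ge0\ \ (i\in J), \tag{4.2}
$$

where $J\subset\mathcal A$ consists of constraints active at $v_k$. Choose $J$ minimal. The gradients in (4.2) are then linearly independent: a dependence would involve an index of $J$, and subtracting a suitable multiple of it would shrink $J$.

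Pass to a subsequence on which $J$ is fixed and $\mu_k/\|\mu_k\|\to\mu\ne0$. Multiply (4.2) by $(v-v_k)/\|\mu_k\|$ and use $\ell_i(y_k,v_k)=b_{k,i}$ for $i\in\mathcal E_0\cup J$:

$$
\frac{\|v-v_k\|^2}{\|\mu_k\|}=\sum_{i\in\mathcal E_0\cup J}\frac{\mu_{k,i}}{\|\mu_k\|}\bigl(\ell_i(y_k,v)-b_{k,i}\bigr)\ \longrightarrow\ \sum_{i\in\mathcal E_0\cup J}\mu_i\nabla c_i(\bar x)^Tv\le0 .
$$

Since $\|v-v_k\|\ge\epsilon$, it follows that $(v-v_k)/\|\mu_k\|\to0$. Now (4.2) gives $\sum_i\mu_i\nabla c_i(\bar x)=0$. The same gradients are independent at $y_k$, which contradicts Definition 2.1(ii). ∎

The second lemma is the usual backtracking estimate.

**Lemma 4.2** *Let (A1) and (A2) hold. If Algorithm A does not stop at $x_k$, then $d_k\ne0$, the line search is finite, and*

$$
\Phi_k<R_k,\qquad h_k\le R_k\le R_{k-1}. \tag{4.3}
$$

*If $R_k-\Phi_k$ and $\|d_k\|$ are bounded away from zero, so is $\alpha_k$.*

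*Proof* Assume inductively that $h_k<R_{k-1}$, as is true for $k=0$. If $h_k>0$, then $\Phi_k<h_k$ by the stopping test, and $d_k\ne0$ by (3.1). If $h_k=0$, then $r_k=0$ and $d=0$ is feasible for the subproblem, so every trial is of $f$-type. Here too $d_k\ne0$, since otherwise the optimality conditions of the subproblem would make $x_k$ a KKT point. In both cases every trial has $\Phi_k<R$ and $h_k\le R\le R_{k-1}$.

The $x_k$ and $d_k$ are bounded, and the gradients are uniformly continuous on bounded sets. Hence the linearization errors of $f$ and the $c_i$ along $\alpha d_k$ are at most $\alpha\omega(\alpha)$, where $\omega$ is independent of $k$ and $\omega(\alpha)\to0$ as $\alpha\to0$. By convexity of $\ell(x_k,\cdot)$ and (3.1),

$$
h(x_k+\alpha d_k)\le R-\alpha(R-\Phi_k)+\alpha\omega(\alpha),\qquad
f(x_k+\alpha d_k)\le\hat f_k-\alpha\Delta_k+\alpha\omega(\alpha).
$$

For $f$-type trials, $\Delta_k\ge\xi\delta\|d_k\|^2$. A plain trial is therefore acceptable once

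$$
\omega(\alpha)\le\min\{(1-\eta)(R-\Phi_k),\ (1-\theta)\xi\delta\|d_k\|^2\}. \tag{4.4}
$$

All plain trials of an iteration have the same level, so the line search is finite. This gives (4.3), and (3.4) gives $h_{k+1}<R_k$, completing the induction.

If $\alpha_k<1$, then (4.4) fails for $\alpha=\alpha_k/t$ and $R=R_k$. This proves the last claim. ∎

We can now prove the main theorem, which is [15, Theorem 4.2] without the assumption of second derivatives.

**Theorem 4.1** *Let (A1) and (A2) hold. Either Algorithm A stops at a KKT point or an infeasible stationary point of $h$, or it generates an infinite sequence with an accumulation point that is*

- *a KKT point, or*
- *a feasible point at which RCPLD fails, or*
- *an infeasible stationary point of $h$.*

*Proof* Suppose that the sequence is infinite and has no such accumulation point. Then Lemma 4.1 is available at every feasible accumulation point. It applies to $d_k$ along any subsequence converging to such a point, because $r_k\to0$ there by (3.1).

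*Step 1: $\inf R_k>0$.* Otherwise $R_k\to0$ and $h_k\to0$ by (4.3), so every accumulation point is feasible. As $R_k$ is positive and changes only at $h$-iterations, there are infinitely many of these. Take a subsequence of them along which both $x_k$ and $x_{k+1}$ converge.

By Lemma 4.1, for large $k$ in this subsequence, (3.2) holds and $\|d_k\|$ is bounded away from zero. The accepted trial must therefore be the corrected one, and it violates (3.3). Hence

$$
\|\tilde d_k\|<\frac{h_k}{\zeta\|d_k\|}\to0 .
$$

Thus $x_k+d_k=x_{k+1}-\tilde d_k$ converges to a feasible accumulation point. Lemma 4.1, applied to the correction subproblems, now contradicts $\tilde d_k\to0$.

*Step 2: $R_k-\Phi_k$ and $\|d_k\|$ are bounded away from zero.* Otherwise their minimum tends to zero along a subsequence with $x_k\to\bar x$. By (4.3) and (3.1),

$$
0\le h_k-\Phi_k\le R_k-\Phi_k,\qquad h_k-\Phi_k\le\ell(x_k,0)-\ell(x_k,d_k)=O(\|d_k\|).
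$$

So $\Phi_k\to h(\bar x)$ along the subsequence. For $\|d\|_\infty\le\underline\sigma$, passing to the limit in $\ell(x_k,d)\ge\Phi_k$ gives $\ell(\bar x,d)\ge h(\bar x)$. Thus $\bar x$ is stationary for $h$, and by our supposition it is feasible.

But then $\Phi_k\to0$. Along the subsequence, Step 1 keeps $R_k-\Phi_k$ away from zero, and Lemma 4.1 does the same for $\|d_k\|$. This is a contradiction.

*Step 3: every iteration makes fixed progress.* By Step 2 and Lemma 4.2, $\inf\alpha_k>0$. Hence (3.2), (3.4) and (3.5) give a constant $\kappa>0$ such that

$$
h_{k+1}\le R_k-\kappa\ \ \text{for all }k,\qquad f(x_{k+1})\le\hat f_k-\kappa\ \ \text{at every $f$-iteration}.
$$

At an $h$-iteration $k\ge1$ we have $R_k=h_k\le R_{k-1}-\kappa$, so there are only finitely many $h$-iterations. After the last one, $\hat f_k$ is nonincreasing and $\hat f_{k+3}\le\hat f_k-\kappa$. Therefore $f(x_k)\to-\infty$, contrary to (A1). ∎

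## 5 Local convergence

Suppose that the sequence is infinite and has a KKT accumulation point $x^*$, with multiplier $\lambda^*$. Let $f$ and the $c_i$ be $C^2$ near $x^*$, and put $H=\nabla^2_{xx}L(x^*,\lambda^*)$. Split $\mathcal A=\mathcal A(x^*)$ into $\mathcal A^+$, where $\lambda_i^*>0$, and $\mathcal A^0$, where $\lambda^*_i=0$. The critical cone is

$$
\mathcal C=\{w:\ \nabla c_i(x^*)^Tw=0\ (i\in\mathcal E),\ \ \nabla c_i(x^*)^Tw\le0\ (i\in\mathcal A),\ \ \nabla f(x^*)^Tw\le0\}.
$$

By the KKT conditions, its last inequality can be replaced by $\nabla c_i(x^*)^Tw=0$ for $i\in\mathcal A^+$. Let $P_{\mathcal C}$ denote projection onto $\mathcal C$. We add three assumptions.

- **(A3)** (Strict MFCQ) The gradients $\nabla c_i(x^*)$, $i\in\mathcal E\cup\mathcal A^+$, are linearly independent, and some $v$ orthogonal to them has $\nabla c_i(x^*)^Tv<0$ for all $i\in\mathcal A^0$.
- **(A4)** (Second-order sufficiency) $w^THw>0$ for all $w\in\mathcal C\setminus\{0\}$.
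- **(A5)** (Dennis–Moré condition) $P_{\mathcal C}((H-B_k)d_k)=o(\|d_k\|)$.

**Remark 5.1** Assumption (A6) of [15] is printed with $B_k-H$ in place of $H-B_k$. The sign matters because $\mathcal C$ need not be a subspace, and Example 6.3 shows that the printed version is insufficient. Our sign is that of [6, Theorem 4.1], on which [15] relies; see also [14, (1.4)].

The estimates in the next lemma are of a known kind [3, 6]. We include a direct proof.

**Lemma 5.1** *Let (A3) and (A4) hold. Let $\epsilon_k=\|y_k-x^*\|\to0$, and let the symmetric matrices $W_k$ have eigenvalues in $[\delta,M]$. For large $k$, the problem $\mathrm Q(y_k,W_k,0,\infty)$ is feasible. Its solution $s_k$ and any multiplier $\lambda_k$ satisfy:*

(a) *$s_k=O(\epsilon_k)$ and $\lambda_k-\lambda^*=O(\epsilon_k)$. In particular, the constraints in $\mathcal A^+$ are eventually active at $s_k$.*

(b) *If $P_{\mathcal C}((H-W_k)s_k)=o(\epsilon_k)$, then $y_k+s_k-x^*=o(\epsilon_k)$.*

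(c) *$\epsilon_k=O(\|s_k\|)$.*

*Proof* (a) By the independence in (A3), there are $u_k=O(\epsilon_k)$ and $v_k\to v$ with $\ell_i(y_k,u_k)=0$ and $\nabla c_i(y_k)^Tv_k=0$ for $i\in\mathcal E\cup\mathcal A^+$. Adding a large fixed multiple of $\epsilon_kv_k$ to $u_k$ makes it feasible for large $k$.

Up to a constant, the objective of the subproblem equals

$$
\nabla_xL(y_k,\lambda^*)^Td+\tfrac12d^TW_kd-\sum_i\lambda_i^*\ell_i(y_k,d).
$$

The sum is nonpositive at $s_k$ and zero at $u_k$, and $\nabla_xL(y_k,\lambda^*)=O(\epsilon_k)$. Comparing the two objective values gives $\frac\delta2\|s_k\|^2\le O(\epsilon_k)\|s_k\|+O(\epsilon_k^2)$. Hence $s_k=O(\epsilon_k)$.

The optimality conditions now give

$$
\sum_i(\lambda_{k,i}-\lambda_i^*)\nabla c_i(y_k)=-\nabla_xL(y_k,\lambda^*)-W_ks_k=O(\epsilon_k). \tag{5.1}
$$

For large $k$, the coefficients vanish outside $\mathcal E\cup\mathcal A$ and are nonnegative on $\mathcal A^0$. No nontrivial combination of this kind vanishes at $x^*$: multiply it by $v$, then use independence. By compactness, the left side of (5.1) has norm at least a fixed positive multiple of $\|\lambda_k-\lambda^*\|$ for large $k$. This proves (a).

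(b) If $\epsilon_k=0$ then $s_k=0$, so we may assume $\epsilon_k>0$. Pass to any subsequence on which the bounded vectors $w_k=(y_k+s_k-x^*)/\epsilon_k$ converge, say to $w$. For $i\in\mathcal E\cup\mathcal A$ we have $\ell_i(y_k,s_k)/\epsilon_k\to\nabla c_i(x^*)^Tw$, so $w\in\mathcal C$ by (a). If this limit is nonzero, then $i\in\mathcal A^0$, and complementarity gives $\lambda_{k,i}=0=\lambda_i^*$ for large $k$.

Consequently the product of the left side of (5.1) with $w$ is $o(\epsilon_k)$. The middle expression in (5.1) equals $(H-W_k)s_k-\epsilon_kHw_k+o(\epsilon_k)$. Since $w^Ta\le w^TP_{\mathcal C}(a)$ for every vector $a$, we obtain

$$
w^THw=\lim\frac{w^T(H-W_k)s_k}{\epsilon_k}\le0 .
$$

By (A4), $w=0$.

(c) Otherwise $\epsilon_k>0$ and $s_k=o(\epsilon_k)$ along a subsequence. Then (b) gives $y_k-x^*=o(\epsilon_k)$, which is absurd. ∎

**Theorem 5.1** *In the setting of this section, let (A1)–(A5) hold. Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

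*Proof* Put $e_k=\|x_k-x^*\|$, which is positive because the algorithm does not stop. We consider the corrected trial at every iteration, taking $\tilde B_k=B_k$ when the algorithm does not reach it.

*Step 1: the whole sequence converges.* Consider any subsequence tending to $x^*$. By Lemma 5.1(a), the solution of $\mathrm Q(x_k,B_k,0,\infty)$ eventually has norm less than $\underline\sigma$. Then $\Phi_k=0$, $r_k=0$, and this solution is $d_k$. By (A5) and Lemma 5.1(b), followed by parts (a) and (c) at the points $x_k+d_k$,

$$
x_k+d_k-x^*=o(e_k),\qquad \frac{\|d_k\|}{e_k}\to1,\qquad \tilde d_k=o(e_k),\qquad \tilde x_k-x^*=O(\|\tilde d_k\|). \tag{5.2}
$$

The point $x_{k+1}$ equals $\tilde x_k$ or lies between $x_k$ and $x_k+d_k$. So $e_{k+1}\le e_k$ for large $k$ in the subsequence.

Since the subsequence was arbitrary, there are $k_0$ and $\epsilon>0$ such that $e_{k+1}\le e_k$ whenever $k\ge k_0$ and $e_k\le\epsilon$. As $x^*$ is an accumulation point, $e_k$ is eventually nonincreasing and tends to zero. Thus (5.2) holds for the whole sequence. It remains to show that $\tilde x_k$ is acceptable for large $k$.

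*Step 2: $\tilde x_k$ satisfies (3.4).* We have $\Phi_k=0$ and $h(\tilde x_k)=O(\|\tilde d_k\|^2)$. It therefore suffices to show that $\|\tilde d_k\|^2=o(R)$, where $R$ is the level of $\tilde x_k$.

The optimality conditions for $d_k$, with multiplier $\lambda_k\to\lambda^*$, give

$$
d_k^TB_kd_k-\Delta_k=\sum_i\lambda_{k,i}c_i(x_k)\le\|\lambda_k\|_1h_k .
$$

Hence $e_k^2=O(h_k)$ when (3.2) fails. When (3.3) fails, $\|\tilde d_k\|^2\le h_k\|\tilde d_k\|/(\zeta\|d_k\|)$. Either way $\|\tilde d_k\|^2=o(h_k)$, which settles the case where $\tilde x_k$ is of $h$-type.

The same bounds give $e_{k+1}^2=O(h_k)=O(R_k)$ at $h$-iterations. Indeed, either (3.2) fails and $e_{k+1}\le e_k$, or (3.3) fails and $x_{k+1}=\tilde x_k$. At $f$-iterations with $k$ large, $e_{k+1}^2/R_k\le e_k^2/R_{k-1}$. So this ratio is bounded, and $\|\tilde d_k\|^2=o(e_k^2)=o(R_{k-1})$. This settles the $f$-type case.

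*Step 3: if $\tilde x_k$ is of $f$-type, it satisfies (3.5).* By Lemma 5.1(a), $c_i(\tilde x_k)=O(\|\tilde d_k\|^2)$ for $i\in\mathcal E\cup\mathcal A^+$. Together with (5.2), this gives

$$
f(\tilde x_k)=L(\tilde x_k,\lambda^*)+o(e_k^2)=f(x^*)+o(e_k^2).
$$

Suppose that infinitely many corrected trials of $f$-type violate (3.5). Along them, (3.3) and $\nu>2$ give

$$
h_k=o(e_k^2),\qquad f(x_k)\le\hat f_k<f(\tilde x_k)+\theta\tau\|d_k\|^\nu=f(x^*)+o(e_k^2).
$$

Any subsequential limit $w$ of $(x_k-x^*)/e_k$ along these indices is then a unit vector in $\mathcal C$. Moreover,

$$
L(x_k,\lambda^*)\le f(x_k)+\|\lambda^*\|_1h_k\le L(x^*,\lambda^*)+o(e_k^2).
$$

Taylor's formula gives $w^THw\le0$, contrary to (A4).

Hence $x_{k+1}\in\{x_k+d_k,\tilde x_k\}$ for large $k$, and (5.2) gives $e_{k+1}=o(e_k)$. ∎

## 6 Examples

In all three examples $n=1$, $\sigma_k=2$, $\beta_k=3$, $\zeta=1$ and $\eta=\frac14$.

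**Example 6.1** (The level cannot be frozen before the line search.) Take $f(x)=x^2-x$, the constraint $x^3-2x+2=0$, $x_0=0$ and $B_k=\tilde B_k=1$. Then $h_0=2$, $\Phi_0=0$ and $d_0=1$. Condition (3.2) holds, so the frozen level would be $3$.

The full step fails (3.5), since $f(1)=f(0)$. The correction is $\tilde d_0=-1$, so $\tilde x_0=0$. As (3.3) fails, only (3.4) is tested, and it holds with $R=3$. This variant therefore stays forever at $0$, which is neither feasible nor stationary for $h$. Algorithm A uses $R=2$ and rejects the corrected trial.

**Example 6.2** (Theorem 4.1 does not extend to every accumulation point.) The abstract of [15], unlike its Theorem 4.2, asserts that all feasible limit points satisfying RCPLD are KKT points. This does not follow from the assumptions.

For $j\ge1$ let $a_j=2^{-j}$. Let $\varphi_j\ge0$ be smooth, equal to $1$ near $a_j$, and supported in $(\frac34a_j,\frac54a_j)$. Minimize $f(x)=-x$ subject to

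$$
c(x)=(x+1)\sum_j\gamma_j\varphi_j(x)\le0 .
$$

Here $\gamma_1\le\frac14$, $0<\gamma_{j+1}\le\gamma_j/2$, and the $\gamma_j$ decrease fast enough for $c$ to be smooth. Take $x_0=-1$ and $B_{2j-2}=B_{2j-1}=1/(1+a_j)$.

From $-1$, the full step leads to $a_j$ and is of $f$-type. It is accepted because $f$ is linear and $c(a_j)$ is at most half the current level. At $a_j$, the linearized constraint reads $d\le-1-a_j$, and an accepted $h$-type step returns to $-1$.

Thus $-1$ is a feasible accumulation point. Since $c$ vanishes near it, it satisfies RCPLD and is not a KKT point. The point supplied by Theorem 4.1 is $0$, where RCPLD fails.

**Example 6.3** (The sign in (A5).) Minimize $x^2/2$ subject to $-x\le0$, with $x_0=1$ and $B_k=2$. Here $x^*=\lambda^*=0$, $H=1$ and $\mathcal C=[0,\infty)$, and (A1)–(A4) hold. Every full step $d_k=-x_k/2$ is accepted, so $x_k=2^{-k}$ converges only linearly. Yet $P_{\mathcal C}((B_k-H)d_k)=0$ for all $k$.

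## 7 Conclusion

The global convergence of the method of [15] rests on one fact. Near a feasible non-KKT point satisfying RCPLD, every feasible subproblem has a uniformly negative optimal value. Under (A1) and (A2), failure of the theorem would therefore keep the level, the directions and the step sizes away from zero, forcing the objective to $-\infty$ on a bounded set. Under the additional assumptions of Sect. 5, direct estimates also give convergence of the whole sequence at a superlinear rate.

## References

1. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Math. Program. **135**, 255–273 (2012)
2. Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM J. Optim. **26**, 96–110 (2016)
3. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
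4. Burke, J.V., Han, S.P.: A robust sequential quadratic programming method. Math. Program. **43**, 277–303 (1989)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Fernández, D., Izmailov, A.F., Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. **20**, 3312–3334 (2010)
7. Fletcher, R., Leyffer, S., Toint, Ph.L.: On the global convergence of a filter-SQP algorithm. SIAM J. Optim. **13**, 44–59 (2002)
8. Gould, N.I.M., Toint, Ph.L.: Nonlinear programming without a penalty function or a filter. Math. Program. **122**, 155–196 (2010)
9. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
10. Kiessling, D., Leyffer, S., Vanaret, C.: A unified funnel restoration SQP algorithm. arXiv:2409.09208 (2024)
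11. Mehlitz, P., Minchenko, L.I.: R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. arXiv:2005.06768 (2020)
12. Oztoprak, F., Byrd, R.: A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368 (2026)
13. Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. **10**, 963–981 (2000)
14. Sarabi, M.E.: Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187 (2020)
15. Shen, C., Zhang, L.-H., Wang, B., Shao, W.: Global and local convergence of a nonmonotone SQP method for constrained nonlinear optimization. Comput. Optim. Appl. (2014). doi:10.1007/s10589-014-9675-7
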